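\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Xs}{X^s_\star}
\newcommand{\Us}{U^s_\star}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}

\title{A short proof of mean-square dissipativity in stabilizable and
detectable stochastic linear-quadratic optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

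\begin{abstract}
We give a short proof of the mean-square dissipativity theorem of Schie{\ss}l, Ou,
Faulwasser, Baumann, and Gr\"une. The theorem concerns stabilizable and detectable
discrete-time linear-quadratic problems with additive, square-integrable i.i.d.\ noise.
The cost is convex, has a positive definite control weight, and may contain linear
terms and variance penalties. We expand the cost once around a stationary pair and
observe that a stationary adjoint process makes the first-order term telescope.
The resulting storage function is a single weighted mean-square distance, which agrees
with the original storage function up to a constant. The original hypothesis that a
steady state exists is not needed.
\end{abstract}

\section{Introduction}

An optimal control problem (OCP) has the turnpike property if its near-optimal
trajectories stay close to one distinguished solution except at a number of times that
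is bounded independently of the horizon. A standard way to prove this is to verify
strict dissipativity, a notion going back to Willems \cite{Willems}, and to sum the
dissipation inequality along a trajectory \cite{Gruene}. The work then lies in finding
a storage function. For deterministic linear-quadratic problems in discrete time, this
was done in \cite{Damm,GG}.

Under additive noise, the distinguished solution is a stationary process. Schie{\ss}l,
Ou, Faulwasser, Baumann, and Gr\"une introduced a matching notion of strict
dissipativity in $L^2$. They verified it first for Gaussian noise and purely quadratic
costs \cite{CDC}. Their main result \cite[Theorem~3.11]{Source} covers, under
stabilizability and detectability, square-integrable i.i.d.\ noise, affine dynamics,
linear cost terms, and variance penalties. All turnpike and stationary optimality
theorems of \cite{Source} are deduced from it. The notion has been extended to nonlinear
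systems in \cite{TAC}, and the theorem is applied to predictive control in \cite{MPC}.

The only proof known to us is the original one. It transforms the stage cost in four
lemmas and then undoes the transformations. On the way it uses a completion-of-squares
formula from \cite{Astrom}, a result on invariant measures from \cite{MT}, a matrix
inequality and a Schur complement argument from \cite{GG}, and a convex duality result
from \cite{Damm}.

The proof below expands the cost just once, around the stationary pair. The first-order
term is the increment of a linear functional given by an adjoint process, and the
second-order term is handled by one deterministic inequality. That inequality also
shows that the closed loop is stable and that the steady-state optimality system is
solvable. The storage function is a square, so its lower bound needs no argument. The
only control-theoretic result we quote is the classical solvability of the algebraic
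Riccati equation, which is already needed to state the theorem.

The ingredients have a history. Supporting an optimal steady state by a price vector is
a classical method of growth theory \cite{Gale}, used for predictive control in
\cite{Diehl,Damm}. Stationary random prices go back to Radner \cite{Radner} and
Evstigneev \cite{Evstigneev}. Writing the adjoint as an affine function of the state is
the usual Riccati ansatz; see \cite{SunYong} for its use in continuous-time stochastic
turnpike theory. Lemma~\ref{lem:S} is the familiar construction of an
input/output-to-state Lyapunov function by output injection, cf.\ \cite{CaiTeel}, whose
link to strict dissipativity is studied in \cite{HG}. The identity in
Lemma~\ref{lem:id} has counterparts in \cite[Lemma~5]{CDC} and
\cite[Lemma~3.9]{Source}, obtained there by completing squares. Our contribution is the
direct derivation, which treats the noise, the linear terms, and the variance penalties
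in the same step.

Section~\ref{sec:setting} fixes the setting and proves two deterministic lemmas.
Section~\ref{sec:dissi} proves the theorem. Section~\ref{sec:turnpike} recalls how the
turnpike and optimality statements follow, and Section~\ref{sec:concl} closes with an
outlook.

\medskip\noindent\textbf{Notation:}
Inequalities between symmetric matrices refer to the semidefinite order, and
$\norm{x}_M^2:=x^TMx$. A matrix is Schur-stable if its spectral radius is less than one.
We write $X\sim\varrho$ if $X$ has law $\varrho$, and
$\norm{X}_{L^2}^2:=\E[\norm{X}^2]$. The Wasserstein distance $W_2(X,X')$ is the infimum
of the $L^2$ distance over all couplings of the laws of $X$ and $X'$.

\section{Setting and preliminaries}\label{sec:setting}

\subsection{Problem formulation}

Let $W(0),W(1),\dots$ be i.i.d.\ square-integrable random vectors in $\R^m$ with mean
$\mu_W$. States in $\R^n$ and controls in $\R^l$ are related by
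\begin{equation}\label{eq:sys}
X(k+1)=f(X(k),U(k),W(k)):=AX(k)+BU(k)+EW(k)+z,\qquad X(0)=X_0 .
\end{equation}
The OCP is to minimize $J_N(X_0,U):=\sum_{k=0}^{N-1}\ell(X(k),U(k))$, where
\begin{equation}\label{eq:cost}
\begin{aligned}
\ell(X,U)&:=\ell_0(X,U)+\E[r^TX+v^TU]+c,\\
\ell_0(X,U)&:=\E\big[\norm{X}_{Q_1}^2+\norm{U}_{R_1}^2\big]
 +\Tr(Q_2\Cov X)+\Tr(R_2\Cov U).
\end{aligned}
\end{equation}
Throughout, $Q_1,Q_2,R_2\ge0$ and $R_1>0$, the pair $(A,B)$ is stabilizable, and
$(A,Q_1^{1/2})$ is detectable, i.e., $A+LQ_1^{1/2}$ is Schur-stable for some matrix $L$.

We call $(X,U)$ \emph{admissible at time $k$} if $X$ and $U$ are square-integrable and
each is independent of $W(k)$. Trajectories are required to be admissible at every
time. In \cite{Source}, controls must in addition be adapted to the state process; we
do not need this restriction. The stationary process will start from a random vector
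that is independent of the noise sequence. As is implicit in \cite{Source}, the
probability space is taken large enough to carry it, which can always be arranged by
passing to a product space.

\subsection{Two deterministic lemmas}

The first lemma is the only place where we use the matrix $L$.

\begin{lemma}\label{lem:S}
There are $S>0$ and $\kappa>0$ such that for all $x\in\R^n$ and $u\in\R^l$
\begin{equation}\label{eq:S}
\norm{x}_{Q_1}^2+\norm{u}_{R_1}^2+\norm{x}_S^2-\norm{Ax+Bu}_S^2\ \ge\ \kappa\norm{x}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $G:=A+LQ_1^{1/2}$ be Schur-stable and $M:=\sum_{j\ge0}(G^j)^TG^j>0$, so that
$\norm{Gx}_M^2=\norm{x}_M^2-\norm{x}^2$. Write $Ax+Bu=Gx+e$ with
$e:=Bu-LQ_1^{1/2}x$. Young's inequality for the cross term $2x^TG^TMe$ gives
\[
\norm{Ax+Bu}_M^2\le\norm{x}_M^2-\tfrac12\norm{x}^2+2\norm{G^TMe}^2+\norm{e}_M^2 .
\]
Since $e$ is linear in $(Q_1^{1/2}x,R_1^{1/2}u)$, the last two terms sum to at most
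$\beta(\norm{x}_{Q_1}^2+\norm{u}_{R_1}^2)$ for some $\beta>0$. Take $S:=M/\beta$ and
$\kappa:=1/(2\beta)$.
\end{proof}

Set $Q:=Q_1+Q_2$ and $R:=R_1+R_2$. For $(A,B)$ stabilizable, $Q\ge0$, and $R>0$, the
Riccati equation
\[
P=Q+A^TPA-A^TPB(R+B^TPB)^{-1}B^TPA
\]
has a solution $P\ge0$; see, e.g., \cite{LR}. As in \cite{Source}, let
$K:=-(R+B^TPB)^{-1}B^TPA$. With $F:=A+BK$, these two equations read
\begin{equation}\label{eq:ric}
Q=P-A^TPF,\qquad RK=-B^TPF .
\end{equation}

\begin{lemma}\label{lem:kkt}
The matrix $F$ is Schur-stable, and there is a unique $(\bar x,\bar u,p)$ with
\begin{equation}\label{eq:kkt}
\bar x=f(\bar x,\bar u,\mu_W),\qquad
Q_1\bar x+\tfrac12r=p-A^Tp,\qquad
R_1\bar u+\tfrac12v=-B^Tp .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:ric}, $P-F^TPF=Q+K^TRK\ge Q_1+K^TR_1K$. Hence \eqref{eq:S} with $u=Kx$
yields $\norm{x}_{P+S}^2-\norm{Fx}_{P+S}^2\ge\kappa\norm{x}^2$, so $F$ is a strict
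contraction in the norm $\norm{\cdot}_{P+S}$.

The linear system \eqref{eq:kkt} is square, so it suffices to show that every solution
$(x,u,p)$ of its homogeneous version vanishes. Such a solution satisfies $x=Ax+Bu$ and
$\norm{x}_{Q_1}^2+\norm{u}_{R_1}^2=p^T(x-Ax-Bu)=0$. Thus $u=0$, and $x=0$ by
\eqref{eq:S}. Then $A^Tp=p$ and $B^Tp=0$, so $F^Tp=p$ and $p=0$.
\end{proof}

\section{Stationary processes and mean-square dissipativity}\label{sec:dissi}

We use the notions of \cite[Definitions~3.1 and~3.4]{Source}.

\begin{definition}
A trajectory $(X^s(\cdot),U^s(\cdot))$ of \eqref{eq:sys} is a \emph{stationary pair} if
the laws of $X^s(k)$ and of $U^s(k)$ do not depend on $k\in\N_0$.
\end{definition}

\begin{definition}
The OCP is \emph{strictly dissipative in $L^2$} at a stationary pair if there are a
real-valued \emph{storage function} $\lambda(k,X)$, bounded below uniformly in
$k\in\N_0$ and $X\in L^2$, and a function $\alpha\in\mathcal K_\infty$ (continuous,
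strictly increasing, unbounded, $\alpha(0)=0$) such that
\begin{equation}\label{eq:DI}
\ell(X,U)-\ell(X^s(k),U^s(k))+\lambda(k,X)-\lambda(k+1,f(X,U,W(k)))
\ge\alpha\big(\norm{X-X^s(k)}_{L^2}^2\big)
\end{equation}
for all $k\in\N_0$ and all $(X,U)$ admissible at time $k$.
\end{definition}

The stationary pair comes from the usual moving-average construction. Put
$\xi(k):=E(W(k)-\mu_W)$. As $F$ is Schur-stable, the series
\begin{equation}\label{eq:series}
\sum_{j\ge0}F^j\xi(j)=\xi(0)+F\sum_{j\ge0}F^j\xi(j+1)
\end{equation}
converges in $L^2$, and its law $\varrho$ has mean zero. Take any $Y(0)\sim\varrho$
independent of the noise sequence, and let $Y(k+1):=FY(k)+\xi(k)$. Then $Y(k)$ is
independent of $W(k)$. The last sum in \eqref{eq:series} has law $\varrho$ and is
independent of $\xi(0)$, so $Y(k)\sim\varrho$ for all $k$ by induction. Define
\begin{equation}\label{eq:pair}
\Xs(k):=\bar x+Y(k),\qquad \Us(k):=\bar u+KY(k),\qquad \Pi(k):=p+PY(k).
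\end{equation}
By the first equation in \eqref{eq:kkt}, $(\Xs(\cdot),\Us(\cdot))$ obeys the dynamics
\eqref{eq:sys}, and so it is a stationary pair. The next lemma shows that $\Pi(\cdot)$
acts as its adjoint process.

\begin{lemma}\label{lem:id}
Let $(X,U)$ be admissible at time $k$. Put $D:=X-\Xs(k)$, $V:=U-\Us(k)$, and
$D^+:=f(X,U,W(k))-\Xs(k+1)=AD+BV$. Then
\begin{equation}\label{eq:id}
\ell(X,U)-\ell(\Xs(k),\Us(k))=\ell_0(D,V)+2\E\big[\Pi(k)^TD-\Pi(k+1)^TD^+\big].
\end{equation}
\end{lemma}

\begin{proof}
Write $Y=Y(k)$ and expand \eqref{eq:cost}. Since $\E[Y]=0$, the two covariance
penalties contribute the cross terms $2\E[Y^TQ_2D]$ and $2\E[(KY)^TR_2V]$. So the left
side of \eqref{eq:id} equals $\ell_0(D,V)+2\E[g^TD+h^TV]$, where
\begin{align*}
g&:=Q_1\bar x+\tfrac12r+QY=\Pi(k)-A^T(p+PFY),\\
h&:=R_1\bar u+\tfrac12v+RKY=-B^T(p+PFY)
\end{align*}
by \eqref{eq:ric} and \eqref{eq:kkt}. As $p+PFY=\Pi(k+1)-P\xi(k)$, we obtain
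\[
g^TD+h^TV=\Pi(k)^TD-\Pi(k+1)^TD^++\xi(k)^TPD^+ .
\]
The last term has mean zero, because $\xi(k)$ is centered and $D^+$ is an affine
function of $X$, $U$, and $Y$, each of which is independent of $\xi(k)$.
\end{proof}

We can now prove the main result. Part (i) gives the storage function in its simplest
form. Part (ii) recovers the formulas of \cite[Theorem~3.11]{Source}, together with the
inequality \eqref{eq:aux} by which their parameters are specified in
\cite[Lemma~3.10]{Source}.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:setting}, with $(A,B)$ stabilizable and
$(A,Q_1^{1/2})$ detectable, the following hold.
\begin{enumerate}
\item[(i)] The OCP is strictly dissipative in $L^2$ at $(\Xs(\cdot),\Us(\cdot))$, with
$\alpha(s)=\kappa s$ and the storage function
\begin{equation}\label{eq:lambda0}
\lambda_0(k,X):=\E\big[\norm{X-\Xs(k)-S^{-1}\Pi(k)}_S^2\big]\ \ge0 .
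\end{equation}
\item[(ii)] Let $(x^s,u^s)$ be any solution of $x^s=f(x^s,u^s,\mu_W)$, and put
$\tilde x:=\bar x-x^s$, $\tilde u:=\bar u-u^s$, $q:=-2(p+S\tilde x)$. Then
$\tilde x=A\tilde x+B\tilde u$ and $\Us(k)=K(\Xs(k)-\tilde x-x^s)+\tilde u+u^s$. The
function
\begin{equation}\label{eq:lambda}
\lambda(k,X):=\E\big[\norm{X-\Xs(k)+\tilde x}_{P+S}^2-\norm{X-x^s}_P^2
+q^T(X-\Xs(k)+\tilde x)\big]
\end{equation}
differs from $\lambda_0$ by a constant, so it is a storage function with the same
$\alpha$. Moreover, with $\tilde\lambda(Z):=\E[\norm{Z}_S^2+q^TZ]$, all
square-integrable $Z$ and $H$ satisfy
\begin{equation}\label{eq:aux}
\ell(x^s+Z,u^s+H)-\ell(x^s+\tilde x,u^s+\tilde u)
+\tilde\lambda(Z)-\tilde\lambda(AZ+BH)\ge\alpha\big(\norm{Z-\tilde x}_{L^2}^2\big).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
We use the notation of Lemma~\ref{lem:id}. Below, ``const'' stands for the expectation
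of a fixed function of $Y(k)$, which depends neither on $X$ nor on $k$.

(i) Expanding the square gives
$\lambda_0(k,X)=\E[\norm{D}_S^2-2\Pi(k)^TD]+\text{const}$. By \eqref{eq:id}, the left
side of \eqref{eq:DI} therefore equals
\[
\ell_0(D,V)+\E\big[\norm{D}_S^2-\norm{AD+BV}_S^2\big].
\]
The trace terms in $\ell_0$ are nonnegative, so this is at least
$\kappa\norm{D}_{L^2}^2$ by \eqref{eq:S}.

(ii) The first two identities are immediate from the definitions. Since
$X-x^s=D+\tilde x+Y(k)$,
\begin{equation}\label{eq:split}
\lambda(k,X)=\tilde\lambda(D+\tilde x)-2\E[Y(k)^TPD]+\text{const}.
\end{equation}
By the choice of $q$, $\tilde\lambda(D+\tilde x)=\E[\norm{D}_S^2-2p^TD]+\text{const}$,
and hence $\lambda=\lambda_0+\text{const}$. Finally, apply what we have proved to the
constant noise $W\equiv\mu_W$. This leaves $S,\kappa,\bar x,\bar u,p$ unchanged, gives
$Y=0$ and $\lambda(k,x^s+Z)=\tilde\lambda(Z)$, and makes every square-integrable pair
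admissible. Then \eqref{eq:DI} is \eqref{eq:aux}.
\end{proof}

\begin{remark}
The existence of a steady state $(x^s,u^s)$ is a hypothesis in
\cite[Theorem~3.11]{Source}. Contrary to \cite[Remark~3.7]{Source}, it is automatic,
since Lemma~\ref{lem:kkt} provides one.
\end{remark}

\begin{remark}
Formula \eqref{eq:lambda} is also a storage function for any other parameters $S>0$,
$q$, $\alpha\in\mathcal K_\infty$, and $(\tilde x,\tilde u)$ that satisfy
$\tilde x=A\tilde x+B\tilde u$ and \eqref{eq:aux}. Indeed, let
$(d,w):=(x^s+\tilde x-\bar x,\,u^s+\tilde u-\bar u)$. By \eqref{eq:id} for constant
noise, \eqref{eq:aux} at $(Z,H)=(\bar x-x^s,\bar u-u^s)$ reads
$-\ell_0(d,w)\ge\alpha(\norm{d}^2)$, so $(d,w)=0$. Thus \eqref{eq:split} still holds,
and $\lambda$ is uniformly bounded below because $S>0$. By \eqref{eq:id}, the left side
of \eqref{eq:DI} and that of \eqref{eq:aux} at $(Z,H)=(D+\tilde x,V+\tilde u)$ both equal
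$\ell_0(D,V)+2p^T\E[D-D^+]+\tilde\lambda(D+\tilde x)-\tilde\lambda(D^++\tilde x)$.
\end{remark}

\begin{example}
Consider the scalar system $X(k+1)=X(k)+U(k)+W(k)$ with $\mu_W=0$ and
$\ell(X,U)=\E[(X-1)^2+U^2]+\Cov U$. Here $P=2$, $K=-\frac12$, and
$(\bar x,\bar u,p)=(1,0,0)$, and \eqref{eq:S} holds with $S=\kappa=\frac12$. The storage
function is $\lambda_0(k,X)=\frac12\E[(X-1-5Y(k))^2]$, and the left side of
\eqref{eq:DI} equals $\frac12\E[D^2+(D-V)^2]+\Cov V$.
\end{example}

\section{Turnpike properties and optimal stationarity}\label{sec:turnpike}

For completeness we derive the consequences drawn in \cite[Sections~4 and~5]{Source},
by the summation argument used there and in \cite{Gruene}. The cost $\ell$ depends only
on the laws of its two arguments, so it is constant along each stationary pair. Let
$\ell_\star$ be its value along $(\Xs(\cdot),\Us(\cdot))$. Summing \eqref{eq:DI} and
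using $\lambda_0\ge0$ gives, for every trajectory and every $N$,
\begin{equation}\label{eq:sum}
\kappa\sum_{k=0}^{N-1}\norm{X(k)-\Xs(k)}_{L^2}^2
\le J_N(X_0,U)-N\ell_\star+\lambda_0(0,X_0).
\end{equation}

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, let $\delta,\eps>0$ and
$J_N(X_0,U)\le N\ell_\star+\delta$. Then, for all but at most
$(\delta+\lambda_0(0,X_0))/(\kappa\eps^2)$ times $k\in\{0,\dots,N-1\}$, each of
\begin{gather*}
\norm{X(k)-\Xs(k)}_{L^2},\qquad W_2(X(k),\Xs(k)),\qquad\norm{\E[X(k)]-\E[\Xs(k)]},\\
\Big|\sqrt{\Tr\Cov X(k)}-\sqrt{\Tr\Cov\Xs(k)}\Big|
\end{gather*}
is at most $\eps$, and $\mathbb P(\norm{X(k)-\Xs(k)}\ge t)\le\eps^2/t^2$ for all $t>0$.
\end{corollary}

\begin{proof}
Let $D=X(k)-\Xs(k)$. The number of times with $\norm{D}_{L^2}>\eps$ is bounded by
\eqref{eq:sum}. The second and third quantities are at most $\norm{D}_{L^2}$ by the
definition of $W_2$ and by Jensen's inequality. The fourth is at most
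$\norm{D-\E[D]}_{L^2}\le\norm{D}_{L^2}$ by the triangle inequality. The last claim is
Markov's inequality.
\end{proof}

The denominators $\alpha(\sqrt\eps)$ and $\alpha(\sqrt{2\eps})$ in
\cite[Theorems~4.7 and~4.8]{Source} appear to be misprints, as the proofs there give
$\alpha(\eps^2)$ and $\alpha(\eps^2/4)$.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, a stationary pair
$(X^s(\cdot),U^s(\cdot))$ with stage cost $\ell^s$ satisfies
$\ell^s-\ell_\star\ge\kappa W_2(X^s(0),\Xs(0))^2$. In particular, $\ell_\star$ is the
least stationary cost. If $\ell^s=\ell_\star$, then $X^s(k)$ and $\Xs(k)$ have the same
law, and $\norm{X^s(k)-\Xs(k)}_{L^2}\to0$ as $k\to\infty$.
\end{corollary}

\begin{proof}
Each summand in \eqref{eq:sum} is at least $W_2(X^s(0),\Xs(0))^2$. Divide by $N$ and let
$N\to\infty$. If $\ell^s=\ell_\star$, the sums in \eqref{eq:sum} are bounded, so their
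terms tend to zero.
\end{proof}

\section{Conclusion and outlook}\label{sec:concl}

In the setting of \cite{Source}, strict dissipativity in $L^2$ follows by adding the
adjoint identity \eqref{eq:id} to the deterministic inequality \eqref{eq:S}. The storage
function is a weighted mean-square distance to the stationary process
$\Xs(\cdot)+S^{-1}\Pi(\cdot)$. The Riccati equation serves only to write down the
stationary pair and its adjoint. It would be natural to try the same argument for
strongly convex nonquadratic costs, where these processes would have to be constructed
by other means.

\begin{thebibliography}{99}\small

\bibitem{Astrom}
K.~J. {\AA}str\"om, \emph{Introduction to Stochastic Control Theory}, Academic Press,
1970.

\bibitem{CaiTeel}
C.~Cai and A.~R. Teel, \emph{Input-output-to-state stability for discrete-time systems},
Automatica, 44 (2008), pp.~326--336.

\bibitem{Damm}
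T.~Damm, L.~Gr\"une, M.~Stieler, and K.~Worthmann, \emph{An exponential turnpike theorem
for dissipative discrete time optimal control problems}, SIAM J. Control Optim., 52
(2014), pp.~1935--1957.

\bibitem{Diehl}
M.~Diehl, R.~Amrit, and J.~B. Rawlings, \emph{A Lyapunov function for economic
optimizing model predictive control}, IEEE Trans. Automat. Control, 56 (2011),
pp.~703--707.

\bibitem{Evstigneev}
I.~V. Evstigneev, \emph{Optimal stochastic programs and their stimulating prices}, in
Mathematical Models in Economics, North-Holland, 1974, pp.~219--252.

\bibitem{Gale}
D.~Gale, \emph{On optimal development in a multi-sector economy}, Rev. Econom. Stud., 34
(1967), pp.~1--18.

\bibitem{Gruene}
L.~Gr\"une, \emph{Economic receding horizon control without terminal constraints},
Automatica, 49 (2013), pp.~725--734.

\bibitem{GG}
L.~Gr\"une and R.~Guglielmi, \emph{Turnpike properties and strict dissipativity for
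discrete time linear quadratic optimal control problems}, SIAM J. Control Optim., 56
(2018), pp.~1282--1302.

\bibitem{HG}
M.~H\"oger and L.~Gr\"une, \emph{On the relation between detectability and strict
dissipativity for nonlinear discrete time systems}, IEEE Control Syst. Lett., 3 (2019),
pp.~458--462.

\bibitem{LR}
P.~Lancaster and L.~Rodman, \emph{Algebraic Riccati Equations}, Oxford University Press,
1995.

\bibitem{MT}
S.~P. Meyn and R.~L. Tweedie, \emph{Markov Chains and Stochastic Stability}, Springer,
1993.

\bibitem{Radner}
R.~Radner, \emph{Optimal stationary consumption with stochastic production and
resources}, J. Econom. Theory, 6 (1973), pp.~68--90.

\bibitem{TAC}
J.~Schie{\ss}l, M.~H. Baumann, T.~Faulwasser, and L.~Gr\"une, \emph{On the relationship
between stochastic turnpike and dissipativity notions}, IEEE Trans. Automat. Control, 70
(2025), pp.~3527--3539.

\bibitem{MPC}
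J.~Schie{\ss}l, R.~Ou, M.~H. Baumann, T.~Faulwasser, and L.~Gr\"une, \emph{Closed-loop
analysis of linear stochastic MPC with risk-averse constraints}, arXiv:2604.11183, 2026.

\bibitem{CDC}
J.~Schie{\ss}l, R.~Ou, T.~Faulwasser, M.~H. Baumann, and L.~Gr\"une, \emph{Pathwise
turnpike and dissipativity results for discrete-time stochastic linear-quadratic optimal
control problems}, in 62nd IEEE Conference on Decision and Control, 2023,
pp.~2790--2795; arXiv:2303.15959.

\bibitem{Source}
J.~Schie{\ss}l, R.~Ou, T.~Faulwasser, M.~H. Baumann, and L.~Gr\"une, \emph{Turnpike and
dissipativity in generalized discrete-time stochastic linear-quadratic optimal control},
arXiv:2309.05422, 2023.

\bibitem{SunYong}
J.~Sun and J.~Yong, \emph{Turnpike properties for mean-field linear-quadratic optimal
control problems}, SIAM J. Control Optim., 62 (2024), pp.~752--775.

\bibitem{Willems}
J.~C. Willems, \emph{Dissipative dynamical systems part I: General theory}, Arch.
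Rational Mech. Anal., 45 (1972), pp.~321--351.

\end{thebibliography}
\end{document}
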